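\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb}

\def\ve{\varepsilon}
\def\ph{\varphi}
\def\h{\hfill\square}
\def\ii{\mathrm{i}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\M}{\mathbb M}
\newcommand{\KK}{\mathcal K}
\newcommand{\BB}{\mathcal B}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\pf}{\noindent{\bf Proof: }}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
\vspace*{0.3in} {\bf THE SYLVESTER PROBLEM AND THE FERMAT-TORRICELLI PROBLEM IN C*-ALGEBRAS}\\[2ex]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small
\noindent{\bf Abstract:} We construct three compact self-adjoint operators on $\ell_2$ that have neither a smallest enclosing ball nor a Fermat-Torricelli point in the space of compact operators. We then determine all separable C*-algebras in which these two problems, posed without constraints and in the C*-norm, are always solvable. For three points, and equivalently for finitely many compact target sets, either problem is always solvable if and only if the algebra is the sum of its center and an ideal that is a $c_0$-direct sum of matrix algebras. Every bounded set has a smallest enclosing ball if and only if the algebra is the direct sum of a commutative algebra and a finite dimensional one. In particular, both three-point problems fail in every infinite dimensional separable simple C*-algebra. Without assuming separability, we show that for a compact Hausdorff space $T$ and $n\geq 2$, the three-point problems in $C(T,\M_n)$ are always solvable exactly when $T$ is an F-space.

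\medskip
\noindent {\bf Key words.} The generalized Sylvester problem, the generalized Fermat-Torricelli problem, Chebyshev centers, compact operators, C*-algebras
}

\section{Introduction and Problem Formulation}

Location theory grew out of two questions in plane geometry. The first, raised by Fermat and answered by Torricelli, is to minimize the total distance to three points. The second, raised by Sylvester in 1857, is to cover finitely many points by a disk of least radius. In the plane, compactness shows at once that both have solutions. In an infinite dimensional space, existence is the first thing that has to be decided.\vspace*{0.05in}

Nam and Hoang \cite{nh} extended both questions from points to sets. For a nonempty subset $Q$ of a normed space $X$, write
\begin{equation*}
M(x;Q):=\sup_{q\in Q}\|x-q\| \quad\mbox{and}\quad d(x;Q):=\inf_{q\in Q}\|x-q\|.
\end{equation*}
Take finitely many bounded targets $\Omega_i$, $i\in I$, which a ball has to enclose, and finitely many targets $\Theta_j$, $j\in J$, which it has to meet. When the balls are those of the norm and the center is unconstrained, the \emph{generalized Sylvester problem} of \cite{nh} is
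\begin{equation}\label{syl}
\mbox{minimize }\mathcal{G}(x):=\max\{M(x;\Omega_i),\, d(x;\Theta_j): i\in I,\ j\in J\},\quad x\in X,
\end{equation}
and the \emph{generalized Fermat-Torricelli problem} is
\begin{equation}\label{ft}
\mbox{minimize }\mathcal{H}(x):=\sum_{i\in I}M(x;\Omega_i)+\sum_{j\in J}d(x;\Theta_j),\quad x\in X.
\end{equation}
A minimizer of $M(\cdot\,;\Omega)$ is a \emph{Chebyshev center} of $\Omega$. A minimizer of $\sum_{k=1}^3\|x-a_k\|$ is a \emph{Fermat-Torricelli point} of $a_1,a_2,a_3$.\vspace*{0.05in}

The existence theorem \cite[Theorem 2.5]{nh} relies on norm compactness or on reflexivity, and some hypothesis is needed. Garkavi \cite{gar} found three points with no Chebyshev center in a hyperplane of $C[0,1]$. Konyagin \cite{kon} and Vesel\'y \cite{v93} showed that every nonreflexive Banach space has an equivalent norm for which some three-point problem is unsolvable. In these examples the space or the norm is designed for the purpose. On the positive side, bounded sets have Chebyshev centers in all dual spaces \cite{gar} and in spaces of continuous functions with values in a uniformly convex space \cite{ward,amir}. Vesel\'y \cite{v97} introduced the class (GC) of spaces in which all problems of this kind are solvable for finite sets, and proved that it is stable under $c_0$-sums. In \cite{v02} he found a space of the form $c_0(X)$ in which compact sets have centers but some bounded sets do not. See \cite{at,dp} for further results.

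For C*-algebras, the results just listed give positive answers for finite sets in von Neumann algebras, in commutative algebras, and in $c_0$-sums of these. They say nothing about the algebra $\KK(H)$ of compact operators on a Hilbert space. Related approximation problems there go both ways: every bounded operator has a nearest compact operator \cite{hk}, while a compact operator need not have a nearest compact diagonal operator \cite{bv}. We know of no earlier answer to the three-point problems in $\KK(\ell_2)$, or in any other infinite dimensional separable simple C*-algebra.\vspace*{0.05in}

This paper answers the question for all separable C*-algebras $A$. Let $Z(A)$ be the center of $A$.
\begin{itemize}
\item Suppose $A=Z(A)+\mathcal I$, where the closed ideal $\mathcal I$ is a $c_0$-direct sum of full matrix algebras. Then (\ref{syl}) and (\ref{ft}) are solvable for all compact targets. Every other separable C*-algebra contains three points with neither a Chebyshev center nor a Fermat-Torricelli point (Theorem \ref{main}).
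\item The problems are solvable for all bounded $\Omega_i$ and compact $\Theta_j$ if and only if $A$ is the direct sum of a commutative and a finite dimensional algebra (Theorem \ref{bounded}).
\end{itemize}
For compact operators the failure is explicit. Every unitary operator on $\ell_2$ is the only Chebyshev center, and the only Fermat-Torricelli point, of three suitable trace class operators (Theorem \ref{compact}). We also obtain a necessary condition for matrix algebras over an arbitrary unital C*-algebra, and show that it is sufficient when that algebra is commutative (Theorems \ref{saw} and \ref{fspace}). Section 2 contains the existence results, Section 3 the counterexamples, and Section 4 the characterizations.\vspace*{0.05in}

Besides the basic theory of C*-algebras \cite{mur}, we need three standard facts.
\begin{itemize}
\item[(F1)] An infinite dimensional C*-algebra contains a self-adjoint element with infinite spectrum \cite[Section 4.6]{kr}.
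\item[(F2)] (Kadison's transitivity theorem) Let $\sigma$ be an irreducible representation of $A$ on $H$. On any finite dimensional subspace of $H$, any bounded self-adjoint operator agrees with $\sigma(a)$ for some self-adjoint $a\in A$ \cite[Theorem 5.2.2]{mur}.
\item[(F3)] (Dixmier) A nonzero separable C*-algebra in which any two nonzero closed ideals have nonzero product has a faithful irreducible representation \cite[Proposition 4.3.6]{ped}.
\end{itemize}

Our \emph{standing assumptions} and notation are these:\\[1ex]
{\em $A$ is a complex C*-algebra, not necessarily unital, and $X=A$. The sets $I$ and $J$ are finite and not both empty, and all targets are nonempty. The set $\widehat A$ contains one representative of each equivalence class of nonzero irreducible representations. A family of numbers tends to zero if, for each $\ve>0$, only finitely many of them have modulus at least $\ve$. The algebra of $n\times n$ matrices is $\M_n$.}

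\section{The Sylvester and Fermat-Torricelli Problems in C*-Algebras: the Existence of Optimal Solutions}

As in \cite{v97}, we first pass to a question about intersections of balls. A \emph{system} is a finite nonempty family of pairs $(Q_l,r_l)$, where $Q_l\subset A$ is nonempty and bounded and $r_l\geq 0$. A point $x$ is \emph{$\delta$-feasible} if
\begin{equation*}
M(x;Q_l)\leq r_l+\delta \mbox{ for all } l,
\end{equation*}
and \emph{feasible} if this holds with $\delta=0$. The system is \emph{consistent} if it has a $\delta$-feasible point for every $\delta>0$. We always put $R:=1+\max_l r_l$.

\begin{Lemma}\label{reduction}
Let $\mathcal C$ be either the class of compact subsets of $A$ or the class of bounded subsets of $A$. Suppose every consistent system with sets in $\mathcal C$ has a feasible point. Then {\rm(\ref{syl})} and {\rm(\ref{ft})} have optimal solutions whenever all $\Omega_i$ belong to $\mathcal C$ and all $\Theta_j$ are compact.
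\end{Lemma}
\pf Take a minimizing sequence $(x_n)$ for either problem, and let $q_{j,n}$ be a point of $\Theta_j$ nearest to $x_n$. Along a subsequence,
\begin{equation*}
M(x_n;\Omega_i)\to r_i,\qquad d(x_n;\Theta_j)\to s_j,\qquad q_{j,n}\to q_j\in\Theta_j
\end{equation*}
for all $i$ and $j$. The pairs $(\Omega_i,r_i)$ and $(\{q_j\},s_j)$ form a consistent system, and each of its feasible points is optimal. $\h$\vspace*{0.05in}

The next proposition is essentially known. Its proof is the uniform convexity argument of Amir \cite{amir}.

\begin{Proposition}\label{comm}
If $A$ is the direct sum of a commutative and a finite dimensional C*-algebra, then every consistent system in $A$ has a feasible point.
\end{Proposition}
\pf The norm of a direct sum is the maximum of the two norms, so the summands can be treated separately. Compactness settles the finite dimensional one. Let $A=C_0(T)$.

Let $0<\delta'\leq\delta\leq 1$, let $x$ be $\delta$-feasible, and let $y$ be $\delta'$-feasible. Put
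\begin{equation*}
\ve:=\sqrt{2R\delta},\qquad \lambda:=\frac{\ve}{\max\{\ve,|y-x|\}},\qquad z:=x+\lambda(y-x)\in A.
\end{equation*}
Then $\|z-x\|\leq\ve$. At points of $T$ where $\lambda=1$, we have $z=y$. At the other points $\lambda|y-x|^2\geq\ve^2\geq (r_l+\delta)^2-(r_l+\delta')^2$, so for $q\in Q_l$,
\begin{equation*}
|z-q|^2=(1-\lambda)|x-q|^2+\lambda|y-q|^2-\lambda(1-\lambda)|y-x|^2\leq (r_l+\delta')^2 .
\end{equation*}
Hence $z$ is $\delta'$-feasible. Repeating this step gives $4^{-n}$-feasible points $x_n$ with $\|x_{n+1}-x_n\|\leq 2^{-n}\sqrt{2R}$. Their limit is feasible. $\h$\vspace*{0.05in}

For $\sigma\in\widehat A$ and $a\in A$, let $\nu_\sigma(a)$ be the distance from $\sigma(a)$ to the scalar operators. If $\sigma$ is finite dimensional, let $\tau_\sigma(a)$ be the normalized trace of $\sigma(a)$. Then
\begin{equation}\label{trace}
\|\sigma(a)-\tau_\sigma(a)1\|\leq 2\nu_\sigma(a).
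\end{equation}

\begin{Lemma}\label{structure}
The following conditions are equivalent:\\[1ex]
{\rm (a)} $A=Z(A)+\mathcal I$ for a closed ideal $\mathcal I$ that is a $c_0$-direct sum of full matrix algebras (the sum may be finite or empty).\\
{\rm (b)} Every $\sigma\in\widehat A$ is finite dimensional, and the family $(\nu_\sigma(a))_{\sigma\in\widehat A}$ tends to zero for every $a\in A$.\\[1ex]
They imply the following:\\[1ex]
{\rm (c)} For each $\sigma\in\widehat A$ with $\dim\sigma\geq 2$ there is a closed ideal $\mathcal I_\sigma$ that is mapped isomorphically onto $\M_{\dim\sigma}$ by $\sigma$ and is annihilated by all other members of $\widehat A$.\\
{\rm (d)} There is a linear contraction $a\mapsto a^\natural$ from $A$ to $Z(A)$ with $\sigma(a^\natural)=\tau_\sigma(a)1$ for all $\sigma\in\widehat A$.
\end{Lemma}
\pf If an ideal of $A$ is a full matrix algebra, then its unit is a central projection, so the ideal is a direct summand of $A$. Exactly one member of $\widehat A$ is nonzero on it, namely the projection onto this summand.

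Assume (a). A member of $\widehat A$ either corresponds in this way to a summand of $\mathcal I$, or vanishes on $\mathcal I$ and is one dimensional. Since $\nu_\sigma(z+y)\leq\|\sigma(y)\|$ for $z\in Z(A)$ and $y\in\mathcal I$, we obtain (b).

Assume (b), and let $\dim\sigma\geq 2$. Choose a commutator $c=aa'-a'a$ with $\|\sigma(c)\|>1$, and put $y:=(c^*c-1)_+\in A$. Then $\sigma(y)\neq 0$. For $\rho\in\widehat A$ we have $\|\rho(c)\|\leq 2\|a'\|\nu_\rho(a)$, so $\rho(y)\neq 0$ for only finitely many $\rho$. These finitely many representations separate the points of the closed ideal generated by $y$. That ideal is therefore a finite direct sum of full matrix algebras. The summand on which $\sigma$ is nonzero is the required $\mathcal I_\sigma$, and (c) follows.

The ideals $\mathcal I_\sigma$ are mutually orthogonal, so their closed span $\mathcal I$ is their $c_0$-direct sum. Given $a\in A$, by (\ref{trace}) there is $y\in\mathcal I$ with $\sigma(y)=\sigma(a)-\tau_\sigma(a)1$ for all $\sigma\in\widehat A$. Put $a^\natural:=a-y$. This element is scalar in every irreducible representation, hence central, and $\|a^\natural\|=\sup_\sigma|\tau_\sigma(a)|\leq\|a\|$. This proves (a) and (d). $\h$\vspace*{0.05in}

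We call $A$ \emph{asymptotically scalar} if it satisfies (a) and (b). The following theorem does not require separability.

\begin{Theorem}\label{existence}
If $A$ is asymptotically scalar, then {\rm(\ref{syl})} and {\rm(\ref{ft})} have optimal solutions whenever all targets are compact.
\end{Theorem}
\pf By Lemma \ref{reduction}, it suffices to find a feasible point of a consistent system $(Q_l,r_l)$ with compact sets. The system $(Q_l^\natural,r_l)$ is consistent in $Z(A)$, so it has a feasible point $z\in Z(A)$ by Proposition \ref{comm}. Writing $\sigma(z)=z_\sigma 1$, we get
\begin{equation}\label{scalar}
|z_\sigma-\tau_\sigma(q)|\leq r_l \mbox{ for all }\sigma\in\widehat A,\ q\in Q_l,\mbox{ and all } l.
\end{equation}
Define
\begin{align*}
\delta_\sigma&:=\max\{\|\sigma(q)-\tau_\sigma(q)1\|: q\in\textstyle\bigcup_l Q_l\},\\
\Phi_\sigma&:=\{y\in\sigma(A): M(y;\sigma(Q_l))\leq r_l\mbox{ for all }l\}.
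\end{align*}
The family $(\delta_\sigma)$ tends to zero, by (\ref{trace}) applied to finite nets of $\bigcup_l Q_l$. Each $\Phi_\sigma$ is compact, and it is nonempty because the system is consistent and $\sigma(A)$ is finite dimensional. We claim that for $0<\ve\leq 1$,
\begin{equation}\label{claim}
\delta_\sigma\leq\frac{\ve^3}{16R}\quad\Longrightarrow\quad d(z_\sigma1;\Phi_\sigma)\leq 2R\ve .
\end{equation}

Take $y\in\Phi_\sigma$. We may assume that $\|y\eta-z_\sigma\eta\|>\ve$ for some unit vector $\eta$, since otherwise $y$ itself proves the claim. Put $u:=(y\eta+z_\sigma\eta)/2$ and $\mu:=\langle u,\eta\rangle$. Let $q\in Q_l$ and $w:=\tau_\sigma(q)$. Both $y\eta$ and $z_\sigma\eta$ lie within $r_l+\delta_\sigma\leq R$ of $w\eta$. The parallelogram law gives $\|u-w\eta\|^2\leq(r_l+\delta_\sigma)^2-\ve^2/4$, and hence
\begin{equation*}
|\mu-w|\leq\|u-w\eta\|\leq r_l+\delta_\sigma-\frac{\ve^2}{8R}.
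\end{equation*}
Together with (\ref{scalar}), this shows that the number $z':=(1-\ve)z_\sigma+\ve\mu$ satisfies
\begin{equation*}
\|z'1-\sigma(q)\|\leq|z'-w|+\delta_\sigma\leq r_l+2\delta_\sigma-\frac{\ve^3}{8R}\leq r_l .
\end{equation*}
As $z'$ does not depend on $q$ or $l$, we have $z'1\in\Phi_\sigma$. Moreover, $|z'-z_\sigma|\leq\ve(|\mu-w|+|w-z_\sigma|)\leq 2R\ve$. This proves (\ref{claim}).

For $\dim\sigma\geq 2$, let $x_\sigma$ be a point of $\Phi_\sigma$ nearest to $z_\sigma1$. By (\ref{claim}), the family $\|x_\sigma-z_\sigma1\|$ tends to zero. Using Lemma \ref{structure}(c), we can add to $z$ an element of the $c_0$-sum of the ideals $\mathcal I_\sigma$ to obtain $x\in A$ with $\sigma(x)=x_\sigma$ when $\dim\sigma\geq 2$ and $\sigma(x)=z_\sigma$ when $\dim\sigma=1$. In the second case $z_\sigma\in\Phi_\sigma$ by (\ref{scalar}). Thus $\sigma(x)\in\Phi_\sigma$ for all $\sigma\in\widehat A$, and $x$ is feasible. $\h$

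\section{The Sylvester and Fermat-Torricelli Problems in C*-Algebras: the Nonexistence of Optimal Solutions}

All our counterexamples rest on a rigidity property of three unitary operators. Optimality determines a solution on one vector, and this information then spreads to a whole invariant subspace.

For unitary operators $U_1,U_2,U_3$ on a Hilbert space $H$, let $E(U_1,U_2,U_3)$ be the smallest closed subspace that contains $\ker(U_1+U_2+U_3)$ and is invariant under all the operators $U_j^*U_k$. It does not change when the three operators are multiplied on the left by the same unitary operator.

\begin{Lemma}\label{rigid}
Suppose $\ker(U_1+U_2+U_3)\neq\{0\}$. If $Y\in\BB(H)$ satisfies
\begin{equation*}
\|U_1-Y\|+\|U_2-Y\|+\|U_3-Y\|\leq 3,
\end{equation*}
then each of these three norms equals $1$, and $Y$ vanishes on $E(U_1,U_2,U_3)$.
\end{Lemma}
\pf Put $t_k:=\|U_k-Y\|$, and let $\xi$ be any unit vector with $\sum_kU_k\xi=0$. Then
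\begin{equation*}
3=\sum_{k=1}^3\re\langle(U_k-Y)\xi,U_k\xi\rangle\leq t_1+t_2+t_3\leq 3.
\end{equation*}
Equality forces $(U_k-Y)\xi=t_kU_k\xi$, that is, $Y\xi=(1-t_k)U_k\xi$ for each $k$. If three unit vectors have sum zero, no two of them are proportional over $\R$. Therefore $Y\xi=0$ and $t_1=t_2=t_3=1$.

A contraction $C$ and its adjoint have the same fixed vectors, because $C\eta=\eta$ implies $\|C^*\eta-\eta\|^2\leq 2\|\eta\|^2-2\re\langle\eta,C\eta\rangle=0$. Applied to $C=1-U_k^*Y$, this says that $Y\eta=0$ if and only if $Y^*U_k\eta=0$. In other words,
\begin{equation*}
U_k(\ker Y)=\ker Y^* \mbox{ for } k=1,2,3.
\end{equation*}
So $\ker Y$ is invariant under every $U_j^*U_k$, and we have seen that it contains $\ker(U_1+U_2+U_3)$. $\h$\vspace*{0.05in}

We next build a triple for which this subspace is the whole space. The staggered arrangement of $2\times2$ blocks is borrowed from CMV matrices \cite{cmv}. Let $(e_n)_{n\geq 0}$ be the standard basis of $\ell_2$. Put $\theta_0:=2\pi/3$ and $\theta_n:=2^{-n}$ for $n\geq 1$, and let
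\begin{equation*}
\Lambda_n:=(-1)^n\begin{pmatrix}\cos\theta_n&\sin\theta_n\\ \sin\theta_n&-\cos\theta_n\end{pmatrix}
\end{equation*}
act on the span of $e_n$ and $e_{n+1}$. Let $\Lambda_0'$ be $\Lambda_0$ with $\theta_0$ replaced by $-\theta_0$. Define three self-adjoint unitary operators by
\begin{align*}
S_1&:=1\oplus\Lambda_1\oplus\Lambda_3\oplus\cdots,\\
S_2&:=\Lambda_0\oplus\Lambda_2\oplus\Lambda_4\oplus\cdots,\\
S_3&:=\Lambda_0'\oplus\Lambda_2\oplus\Lambda_4\oplus\cdots,
\end{align*}
where the first summand of $S_1$ acts on $\C e_0$.

\begin{Lemma}\label{reflections}
The differences $S_j-S_k$ are of trace class, and $(S_1+S_2+S_3)e_0=0$. The only closed subspace that contains $e_0$ and is invariant under all $S_jS_k$ is $\ell_2$.
\end{Lemma}
\pf Since $\sum\theta_n<\infty$, each $S_k$ differs from $\diag(1,-1,1,-1,\ldots)$ by a trace class operator. The vectors $S_ke_0$ are $e_0$ and $-\frac12e_0\pm\frac{\sqrt3}{2}e_1$, and they add up to zero.

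Let $L$ be a subspace as in the statement. Then $S_1S_kL=L$, so $L':=S_kL$ does not depend on $k$. Each $S_k$ interchanges $L$ and $L'$, and thus leaves $L\cap L'$ invariant. This intersection contains $e_0=S_1e_0$. If it contains $e_n$, then it contains $\Lambda_ne_n$, and hence $e_{n+1}$ because $\sin\theta_n\neq 0$. So $L=\ell_2$. $\h$

\begin{Theorem}\label{compact}
Let $W$ be a unitary operator on $\ell_2$, and consider the trace class operators
\begin{equation*}
a_k:=W(1-S_1S_k),\quad k=1,2,3.
\end{equation*}
{\rm (i)} In $\BB(\ell_2)$, the operator $W$ is their only Chebyshev center and their only Fermat-Torricelli point.\\
{\rm (ii)} They have neither a Chebyshev center nor a Fermat-Torricelli point in any linear subspace of $\BB(\ell_2)$ that contains $\KK(\ell_2)$ but not $W$.\\[1ex]
In particular, the self-adjoint tridiagonal operators $0$, $S_1-S_2$, $S_1-S_3$ have neither a Chebyshev center nor a Fermat-Torricelli point in $\KK(\ell_2)$.
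\end{Theorem}
\pf The operators $U_k:=W-a_k=WS_1S_k$ are unitary, so $W$ is at distance $1$ from each $a_k$. By Lemma \ref{reflections}, $E(U_1,U_2,U_3)=\ell_2$. Since $x-a_k=U_k-(W-x)$, Lemma \ref{rigid} shows that
\begin{equation}\label{forced}
\sum_{k=1}^3\|x-a_k\|\leq 3\quad\Longrightarrow\quad x=W.
\end{equation}
This proves (i).

Let $P_n$ be the orthogonal projection onto the span of $e_0,\ldots,e_n$. Then
\begin{equation*}
\|P_nWP_n-a_k\|\leq 1+\|P_na_kP_n-a_k\|\to 1.
\end{equation*}
In a subspace containing $\KK(\ell_2)$, the optimal values of the two problems are therefore at most $1$ and $3$. By (\ref{forced}), a solution of either problem must be $W$, which proves (ii). The last assertion is the case $W=S_1$. $\h$\vspace*{0.05in}

The unitary operators span $\BB(\ell_2)$. Consequently, both three-point problems fail in every proper complex subspace of $\BB(\ell_2)$ that contains $\KK(\ell_2)$, separable or not.

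In a general separable algebra we use a counting argument. We produce uncountably many triples whose solutions would have to be far apart. Let $\widetilde A$ be $A$ with a unit adjoined. Representations of $A$ are extended unitally to $\widetilde A$.

\begin{Proposition}\label{counting}
Let $A$ be separable. Let $V_1=1$, let $V_2,V_3\in 1+A$ be unitary, and let $\sigma$ be a representation of $A$. Suppose that $E:=E(\sigma(V_1),\sigma(V_2),\sigma(V_3))$ contains unit vectors $\eta_n$ such that
\begin{equation}\label{almost}
\|\sigma(V_k)\eta_n-\eta_n\|\to 0\mbox{ for }k=2,3.
\end{equation}
Then some three points of $A$ have neither a Chebyshev center nor a Fermat-Torricelli point.
\end{Proposition}
\pf Put $b:=\sum_k(1-V_k)(1-V_k)^*\in A$. For a bounded continuous function $\ph$ on $[0,\infty)$,
\begin{equation}\label{estimate}
\|\ph(b)(1-V_k)\|^2\leq\|\ph(b)\,b\,\ph(b)^*\|\leq\sup_{t\geq 0}t|\ph(t)|^2.
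\end{equation}
The same estimate holds for $\sigma(b)$ and $\sigma(V_k)$ when $\ph$ is a bounded Borel function.

The subspace $E$ reduces each $\sigma(V_k)$, and hence $\sigma(b)$. The kernel of $\sigma(b)$ consists of the common fixed vectors of the $\sigma(V_k)$, so it also reduces these operators. If $\eta$ is such a vector and $\sum_k\sigma(V_k)\xi=0$, then $3\langle\xi,\eta\rangle=\sum_k\langle\sigma(V_k)\xi,\eta\rangle=0$. It follows that $E\perp\ker\sigma(b)$. Thus $\sigma(b)|_E$ is injective, while by (\ref{almost}) it is not bounded below. Its spectrum therefore contains a sequence $t_1>t_2>\cdots$ tending to $0$.

Fix a sequence of signs $s=(s_n)$. Choose a function $f_s$ from $[0,\infty)$ to the unit circle that is continuous on $(0,\infty)$ and satisfies $f_s(t_n)=s_n$ for all $n$. Let $W_m\in\widetilde A$ be the unitary element obtained by applying $t\mapsto f_s(\max\{t,1/m\})$ to $b$. By (\ref{estimate}), $\|(W_m-W_{m'})(1-V_k)\|\leq 2/\sqrt m$ for $m'\geq m$. So the limits
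\begin{equation*}
a_k^s:=\lim_{m\to\infty}W_m(1-V_k)
\end{equation*}
exist in $A$. The Borel version of (\ref{estimate}) shows that $\sigma(a_k^s)=W^s(1-\sigma(V_k))$, where $W^s$ is the unitary operator $f_s(\sigma(b))$.

Let $g_m\in A$ be obtained by applying $t\mapsto\min\{1,mt\}$ to $b$. Then $W_mg_m\in A$, and
\begin{equation*}
W_mg_m-W_m(1-V_k)=W_m\big[g_mV_k-(1-g_m)(1-V_k)\big]
\end{equation*}
has norm at most $1+1/\sqrt m$ by (\ref{estimate}). Hence the optimal values in $A$ of the two problems for $a_1^s,a_2^s,a_3^s$ are at most $1$ and $3$.

Suppose that for every $s$ at least one of these problems has a solution $x_s\in A$. In either case $\sum_k\|x_s-a_k^s\|\leq 3$. Apply Lemma \ref{rigid} to $U_k=W^s\sigma(V_k)$ and $Y=W^s-\sigma(x_s)$. This is allowed because $U_k-Y=\sigma(x_s-a_k^s)$, and because $E\neq\{0\}$ implies $\ker\sum_kU_k\neq\{0\}$. We conclude that $\sigma(x_s)=W^s$ on $E$.

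If $s_n\neq s_n'$ for some $n$, then $f_s-f_{s'}$ is continuous and has modulus $2$ at the spectral point $t_n$. Therefore
\begin{equation*}
\|x_s-x_{s'}\|\geq\|(f_s-f_{s'})(\sigma(b)|_E)\|\geq 2.
\end{equation*}
There are uncountably many sequences $s$, so this contradicts the separability of $A$. $\h$\vspace*{0.05in}

It remains to find $V_2$ and $V_3$. When $A$ has an infinite dimensional irreducible representation, they will come from Lemma \ref{reflections}. Otherwise we use a family of $2\times 2$ matrices. For $0\leq\theta\leq 1$ put
\begin{equation*}
\zeta:=e^{2\pi\ii/3},\qquad\alpha:=-\frac12+\ii\frac{\sqrt3}{2}\cos\theta,\qquad\beta:=\frac{\sqrt3}{2}\sin\theta,
\end{equation*}
and define
\begin{equation*}
D_1(\theta):=\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad
D_2(\theta):=\begin{pmatrix}\alpha&-\beta\zeta\\ \beta&\bar\alpha\zeta\end{pmatrix},\quad
D_3(\theta):=\begin{pmatrix}\bar\alpha&\beta\bar\zeta\\ -\beta&\alpha\bar\zeta\end{pmatrix}.
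\end{equation*}
These matrices are unitary because $|\alpha|^2+\beta^2=1$. They depend continuously on $\theta$, and their first columns add up to zero. Since $\beta\neq 0$ for $\theta>0$, and $\alpha=\zeta$ for $\theta=0$, we have
\begin{equation}\label{two}
E(D_1(\theta),D_2(\theta),D_3(\theta))=\C^2\mbox{ for }\theta>0,\qquad D_k(0)=\diag(\zeta^{k-1},1).
\end{equation}

\begin{Lemma}\label{subsequence}
Let $A$ be separable, and suppose all its irreducible representations are finite dimensional. Then every sequence of distinct members of $\widehat A$ has a subsequence $(\sigma_n)$ with the following property: whenever $y_n\in\sigma_n(A)$ and $\|y_n\|\to 0$, there is $y\in A$ with $\sigma_n(y)=y_n$ for all $n$.
\end{Lemma}
\pf We first show that for each infinite set $N\subset\widehat A$, some element of $A$ is annihilated by infinitely many members of $N$ but not by all of them. Suppose not, and let $B:=A/\bigcap_{\sigma\in N}\ker\sigma$. Then each nonzero closed ideal of $B$ is mapped onto the simple algebra $\sigma(A)$ by all but finitely many $\sigma\in N$. So any two such ideals have nonzero product. By (F3), $B$ has a faithful irreducible representation, which must be finite dimensional. Thus $B$ is a full matrix algebra. This is impossible, since $N$ is infinite.

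Using this observation repeatedly, we select a subsequence $(\sigma_n)$ such that $\sigma_n$ is nonzero on the ideal $\bigcap_{m>n}\ker\sigma_m$ for every $n$. It is also nonzero on $\ker\sigma_m$ for each $m<n$, because these kernels are distinct maximal ideals. So $\sigma_n$ maps each of these finitely many ideals onto $\sigma_n(A)$. The same is then true of their product, which lies in $\bigcap_{m\neq n}\ker\sigma_m$. Hence the range of $\bigoplus_n\sigma_n$ contains all finitely supported sequences. The range of a $*$-homomorphism is closed, and the lemma follows. $\h$

\begin{Proposition}\label{failure}
If $A$ is separable and not asymptotically scalar, then some three points of $A$ have neither a Chebyshev center nor a Fermat-Torricelli point.
\end{Proposition}
\pf We verify the hypothesis of Proposition \ref{counting}. Condition (b) of Lemma \ref{structure} can fail in two ways.\vspace*{0.05in}

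\emph{Case 1: some $\sigma\in\widehat A$ is infinite dimensional.} By (F1), there is a self-adjoint $a\in A$ such that the spectrum of $\sigma(a)$ contains a strictly monotone sequence $(\lambda_n)_{n\geq 0}$ of nonzero numbers. Choose continuous functions $\ph_n:\R\to[0,1]$ with pairwise disjoint supports such that $\ph_n(0)=0$ and $\ph_n=1$ near $\lambda_n$. Put $h_n:=\ph_n(a)\in A$. The spectral theorem provides orthonormal vectors $\eta_n$ with
\begin{equation*}
\sigma(h_n)\eta_n=\eta_n,\qquad\sigma(h_m)\eta_n=0\mbox{ for }m\neq n.
\end{equation*}
Identify their closed span $L$ with $\ell_2$, so that $\eta_n=e_n$.

Apply (F2) to the real and imaginary parts of the rank one operator $\langle\cdot,\eta_n\rangle\eta_m$. This gives $c_{mn}\in A$ with $\sigma(c_{mn})\eta_n=\eta_m$ and $\sigma(c_{mn})^*\eta_m=\eta_n$. Then $L$ reduces $\sigma(h_mc_{mn}h_n)$, and the restriction of this operator to $L$ is the $(m,n)$ matrix unit.

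The elements $y\in A$ for which $L$ reduces $\sigma(y)$ form a C*-subalgebra $B$, and $y\mapsto\sigma(y)|_L$ is a $*$-homomorphism on $B$. Its range is closed and contains all matrix units, so it contains $\KK(L)$. For $k=2,3$, the unitary operator $S_1S_k$ is a compact perturbation of the identity. Diagonalizing it, we can write $S_1S_k=\exp(\ii G_k)$ with $G_k$ compact and self-adjoint. Lift $G_k$ to a self-adjoint $g_k\in B$, and put $V_k:=\exp(\ii g_k)$.

Now $L$ reduces $\sigma(V_k)$, and $\sigma(V_k)|_L=S_1S_k$. Lemma \ref{reflections} gives $L\subset E$. Finally, (\ref{almost}) holds because $S_1S_k-1$ is compact.\vspace*{0.05in}

\emph{Case 2: all members of $\widehat A$ are finite dimensional, and $\inf_n\nu_{\sigma_n}(a)>0$ for some $a\in A$ and distinct $\sigma_n\in\widehat A$.} Passing to a subsequence and to the real or imaginary part of $a$, we may assume that $a$ is self-adjoint. We may also assume that the largest and smallest eigenvalues of $\sigma_n(a)$ converge. The two limits are different, so we can name them $\lambda$ and $\mu$ with $\lambda\neq 0$.

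Let $\ph$ be a continuous real function equal to $1$ near $\lambda$ and to $0$ near $\mu$ and near $0$. Put $h:=\ph(a)\in A$. After finitely many terms are discarded, there are orthonormal vectors $\xi_n,\eta_n$ with
\begin{equation*}
\sigma_n(h)\xi_n=\xi_n,\qquad\sigma_n(h)\eta_n=0.
\end{equation*}
Pass to the subsequence given by Lemma \ref{subsequence}. Identify the span $L_n$ of $\xi_n,\eta_n$ with $\C^2$.

Put $\gamma_2:=2\pi/3$ and $\gamma_3:=-2\pi/3$. For $k=2,3$, the number $-1$ is not an eigenvalue of $D_k(0)$. Taking principal logarithms, we can therefore write $D_k(1/n)=\exp(\ii G_{k,n})$ with self-adjoint matrices $G_{k,n}\to\diag(\gamma_k,0)$. By Lemma \ref{subsequence}, there is $y_k\in A$ such that $\sigma_n(y_k)$ equals $G_{k,n}-\diag(\gamma_k,0)$ on $L_n$ and vanishes on $L_n^\perp$, for every $n$. Replacing $y_k$ by its real part, we may take it self-adjoint. Put
\begin{equation*}
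V_k:=\exp\big(\ii(\gamma_kh+y_k)\big),\qquad\sigma:=\bigoplus_n\sigma_n .
\end{equation*}
Then $L_n$ reduces $\sigma(V_k)$, and $\sigma(V_k)|_{L_n}=D_k(1/n)$. By (\ref{two}), $E$ contains every $L_n$, and the vectors $\eta_n$ satisfy (\ref{almost}). $\h$

\section{The Sylvester and Fermat-Torricelli Problems in C*-Algebras: Characterizations of Solvability}

The two preceding sections combine to give the main theorem.

\begin{Theorem}\label{main}
For a separable C*-algebra $A$, the following are equivalent:\\[1ex]
{\rm (i)} Every three points of $A$ have a Chebyshev center.\\
{\rm (ii)} Every three points of $A$ have a Fermat-Torricelli point.\\
{\rm (iii)} Problems {\rm(\ref{syl})} and {\rm(\ref{ft})} have optimal solutions whenever all targets are compact.\\
{\rm (iv)} $A=Z(A)+\mathcal I$ for a closed ideal $\mathcal I$ that is a $c_0$-direct sum of full matrix algebras.\\[1ex]
If these conditions fail, a single triple violates both {\rm (i)} and {\rm (ii)}.
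\end{Theorem}
\pf Theorem \ref{existence} shows that (iv) implies (iii), and (i) and (ii) are special cases of (iii). If (iv) fails, Proposition \ref{failure} provides the required triple. $\h$\vspace*{0.05in}

If the sets to be enclosed are only assumed bounded, the class of algebras is smaller.

\begin{Theorem}\label{bounded}
For a separable C*-algebra $A$, the following are equivalent:\\[1ex]
{\rm (i)} Every nonempty bounded subset of $A$ has a Chebyshev center.\\
{\rm (ii)} Problems {\rm(\ref{syl})} and {\rm(\ref{ft})} have optimal solutions whenever all $\Omega_i$ are bounded and all $\Theta_j$ are compact.\\
{\rm (iii)} $A$ is the direct sum of a commutative and a finite dimensional C*-algebra.
\end{Theorem}
\pf Proposition \ref{comm} and Lemma \ref{reduction} show that (iii) implies (ii), and (i) is a special case of (ii).

Assume (i). Then $A$ is asymptotically scalar by Theorem \ref{main}. If only finitely many $\sigma\in\widehat A$ have dimension at least $2$, then the sum of the corresponding ideals $\mathcal I_\sigma$ is a finite dimensional direct summand of $A$. The complementary summand has only one dimensional irreducible representations, so (iii) holds.

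Suppose instead that there are distinct $\sigma_1,\sigma_2,\ldots\in\widehat A$ of dimension at least $2$. In the upper left $2\times2$ corner of the matrix algebra $\mathcal I_{\sigma_n}$, define
\begin{equation*}
p_n:=\diag(0,1),\qquad a_{n,k}:=p_n-D_k(1/n).
\end{equation*}
By (\ref{two}), $\|a_{n,k}\|\to 1$ as $n\to\infty$. Let $\Omega$ be the bounded set of all $a_{n,k}$, and put $x_m:=p_1+\cdots+p_m$. The distance $\|x_m-a_{n,k}\|$ equals $1$ for $n\leq m$ and $\max\{1,\|a_{n,k}\|\}$ for $n>m$. Thus $M(x_m;\Omega)\to 1$, and a Chebyshev center $x$ of $\Omega$ satisfies $M(x;\Omega)\leq 1$.

Let $y_n$ be the upper left $2\times 2$ corner of $\sigma_n(x)$. Then $\|D_k(1/n)-(p_n-y_n)\|\leq 1$ for each $k$. By Lemma \ref{rigid} and (\ref{two}), $y_n=\diag(0,1)$. Hence $\nu_{\sigma_n}(x)\geq 1/2$ for all $n$, contrary to Lemma \ref{structure}(b). $\h$

\begin{Corollary}
Each of the following algebras contains three points with neither a Chebyshev center nor a Fermat-Torricelli point:\\[1ex]
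{\rm (i)} Every separable C*-algebra with an infinite dimensional irreducible representation, in particular every infinite dimensional separable simple C*-algebra.\\
{\rm (ii)} The full and the reduced C*-algebra of every countably infinite nonabelian discrete group.
\end{Corollary}
\pf Part (i) follows from Lemma \ref{structure} and Theorem \ref{main}.

For (ii), condition (b) of Lemma \ref{structure} passes to quotients. So it suffices to show that the reduced algebra of such a group $\Gamma$ is not asymptotically scalar. If it were, then, being noncommutative, it would have a nonzero finite dimensional ideal by Lemma \ref{structure}(c). Applying this ideal to the separating vector $\delta_e\in\ell_2(\Gamma)$ gives a nonzero finite dimensional subrepresentation of the regular representation. Its matrices are unitary, yet their entries vanish at infinity on $\Gamma$. This is impossible for an infinite group. $\h$\vspace*{0.05in}

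Separability cannot be removed from Theorems \ref{main} and \ref{bounded}. Indeed, in a von Neumann algebra every consistent system has a feasible point, by weak* compactness. The next theorem shows that, for matrix algebras, some such completeness property is forced.

Following Pedersen \cite{saw}, a C*-algebra $B$ is an \emph{SAW*-algebra} if for any positive $y_+,y_-\in B$ with $y_+y_-=0$ there is a positive contraction $e\in B$ with $ey_+=y_+$ and $ey_-=0$.

\begin{Theorem}\label{saw}
Let $B$ be a unital C*-algebra, not necessarily separable, and let $n\geq 2$. If every three points of $\M_n(B)$ have a Chebyshev center or a Fermat-Torricelli point, then $B$ is an SAW*-algebra.
\end{Theorem}
\pf Compression to a corner is a norm one projection, so we may assume $n=2$. Let $y_+,y_-$ be positive contractions with $y_+y_-=0$, and put $y:=y_+-y_-$. Define $W(t):=\diag(1,1)$ for $0\leq t\leq 1$ and $W(t):=\diag(1,-1)$ for $-1\leq t<0$. The functions
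\begin{equation*}
F_k(t):=W(t)\big(1-D_k(|t|)\big)
\end{equation*}
are continuous on $[-1,1]$, because the second row of $1-D_k(0)$ is zero. Entrywise functional calculus gives three points $a_k:=F_k(y)\in\M_2(B)$, with $a_1=0$.

Let $\ph_m(t):=\max\{-1,\min\{1,mt\}\}$. For $|t|\geq 1/m$, the matrix $\diag(1,\ph_m(t))-F_k(t)$ equals the unitary matrix $W(t)D_k(|t|)$. For $|t|\leq 1/m$, it differs from the contraction $\diag(\zeta^{k-1},\ph_m(t))$ by $F_k(0)-F_k(t)$. Hence
\begin{equation*}
\limsup_{m\to\infty}\|\diag(1,\ph_m(y))-a_k\|\leq 1,
\end{equation*}
and a solution $x$ of either problem satisfies $\sum_k\|x-a_k\|\leq 3$.

Represent $B$ faithfully and unitally on a Hilbert space $H$. Apply Lemma \ref{rigid} on $H\oplus H$ to $U_k:=W(y)D_k(|y|)$ and $Y:=W(y)-x$, noting that $U_k-Y=x-a_k$. The kernel of $\sum_kU_k$ contains $H\oplus 0$. Applying $U_1^*U_2=D_2(|y|)$ to this subspace, we see that $E(U_1,U_2,U_3)$ contains $0\oplus\sin(|y|)H$, and hence its closure $0\oplus(\ker y)^\perp$. The lemma shows that $\|x\|=\|x-a_1\|=1$ and that $x=W(y)$ on $0\oplus(\ker y)^\perp$.

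So the lower right entry $v\in B$ of $x$ is a contraction with $vy_\pm=\pm y_\pm$. A contraction and its adjoint have the same fixed vectors, so also $v^*y_\pm=\pm y_\pm$. The element $e:=(2+v+v^*)/4$ has the required properties. $\h$\vspace*{0.05in}

A compact Hausdorff space $T$ is an \emph{F-space} if disjoint cozero subsets of $T$ have disjoint closures. Equivalently, $C(T)$ is an SAW*-algebra. These spaces appear in a similar way in the diagonalization of matrices over $C(T)$ \cite{gp}. We use Seever's interpolation theorem \cite{see}: if $T$ is a compact F-space and $f_1\leq f_2\leq\cdots\leq g_2\leq g_1$ are continuous real functions on $T$, then some continuous function $s$ satisfies $f_m\leq s\leq g_m$ for all $m$.

\begin{Theorem}\label{fspace}
Let $T$ be a compact Hausdorff space, let $n\geq 2$, and let $A=C(T,\M_n)$. Then each of the conditions {\rm (i)}, {\rm (ii)}, {\rm (iii)} of Theorem {\rm\ref{main}} holds if and only if $T$ is an F-space.
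\end{Theorem}
\pf Necessity follows from Theorem \ref{saw}. Conversely, let $T$ be an F-space. By Lemma \ref{reduction}, it suffices to find a feasible point of a consistent system $(Q_l,r_l)$ with compact sets. The function
\begin{equation*}
\Psi(t,v):=\max_l\max_{q\in Q_l}\big(\|v-q(t)\|-r_l\big)_+,\qquad t\in T,\ v\in\M_n,
\end{equation*}
is jointly continuous, nonnegative, and convex in $v$. The sets $\Phi(t):=\{v:\Psi(t,v)=0\}$ are convex and lie in one closed ball $K\subset\M_n$. They are nonempty by consistency and compactness.

Let $v_1,\ldots,v_N$ be real linear coordinates on $\M_n$. The continuous functions
\begin{equation*}
f_m(t):=\min_{v\in K}\big(v_1+m\Psi(t,v)\big),\qquad g_m(t):=\max_{v\in K}\big(v_1-m\Psi(t,v)\big)
\end{equation*}
respectively increase to $\min_{\Phi(t)}v_1$ and decrease to $\max_{\Phi(t)}v_1$. Seever's theorem gives a continuous function $s_1$ between these two limits. By convexity, each $\Phi(t)$ contains a point with $v_1=s_1(t)$.

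Thus $\Psi(t,v)+|v_1-s_1(t)|$ has all the properties listed for $\Psi$, and we can repeat the argument with the next coordinate. After $N$ steps we have a continuous map $x=(s_1,\ldots,s_N)$ with $x(t)\in\Phi(t)$ for all $t$. This is a feasible point. $\h$

\section{Concluding Remarks}

In a separable C*-algebra, three points decide whether the unconstrained generalized Sylvester and Fermat-Torricelli problems are solvable for all compact targets, and the answer is the same for both problems. The algebra $c_0(\M_2)$ shows that the classes in Theorems \ref{main} and \ref{bounded} are different.

If the targets $\Theta_j$ may be arbitrary closed convex sets, then (\ref{syl}) can fail to have a solution in every infinite dimensional C*-algebra. Such an algebra is not reflexive, so by James' theorem it carries a real functional $f$ of norm one that does not attain its norm. For $\Omega_1=\{0\}$ and $\Theta_1=f^{-1}(2)$, the optimal value is $1$ and is not attained.

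The classification of nonseparable algebras is not completed here. In particular, we do not know whether the converse of Theorem \ref{saw} holds when $B$ is noncommutative.

\end{document}
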